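# Predicting Derivatives of Sparsely Observed Non-Gaussian Functions: Identification and Minimax Regret

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu and Müller (2009) showed that the conditional expectation of an individual derivative, given a few noisy measurements, can be learned from a sample of Gaussian curves. We ask how much of this survives when the curves are not Gaussian. Each of $n$ curves is measured at a fixed number $N$ of uniform random times, with standard normal errors. A linear functional of a curve then has an identified conditional expectation exactly when it is a combination of values and first derivatives at that curve's own measurement times.

For these slopes we determine the minimax regret. We assume that the Hölder norm of order $s>1$ has an exponential moment and that the values are sub-Gaussian with variance parameter $1/\kappa$, where $0<\kappa\le1$. The regret is $n^{-\min(\gamma,\theta_N)+o(1)}$. Here $\gamma=2(s-1)/(2s+1)$ is the exponent for Gaussian curves, and $\theta_N$ is an explicit function of $\kappa$ that differs for $N=1$, $N=2$ and $N\ge3$. For $N\ge3$, dropping the Gaussian assumption costs a constant factor if $s<(5+3\kappa)/2$ and a power of $n$ if $s>(5+3\kappa)/2$. One estimator, which does not use $\kappa$, attains these rates.

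KEY WORDS: Continuity equation, Empirical Bayes, Functional Data Analysis, Lower Bound, Sparse Design.

## 1. INTRODUCTION

We wish to find out how far the recovery of individual derivatives from sparse data depends on Gaussian assumptions. A few measurements cannot determine the derivative of a curve, so the natural target is its conditional expectation given those measurements. Theorem 3 of Liu and Müller (2009) shows that this target can be estimated consistently for Gaussian processes. Their predictor is affine in the measurements. For other processes it aims at the best linear predictor, whose excess risk does not in general vanish as the sample grows.

Later work has mostly kept this second order viewpoint. Müller and Yao (2010) developed the associated linear dynamics, and Dai et al. (2018) studied rates for best linear predictors of derivative principal component scores. Berger and Holzmann (2025) obtained near optimal rates for derivatives of the mean under synchronous designs, and Zhu et al. (2026) considered covariances of derivatives. Verzelen et al. (2012) allowed nonlinear dynamics, for densely observed curves.

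Without a Gaussian model the problem is one of empirical Bayes prediction (Robbins 1956). For normal means, Tweedie's formula expresses the conditional expectation through the local behavior of the data density. The regret is then $n^{-1}$ up to logarithms for sub-Gaussian priors of any variance (Jiang and Zhang 2009; Polyanskiy and Wu 2021). With replicates, one can hold out a measurement and compete with oracles built from the remaining ones (Ignatiadis et al. 2021). Our benchmark conditions on all $N$ measurements.

Our starting point is the continuity equation. Abramson and Müller (1994) identified a direction field from cross-sectional distributions. Hoderlein and Mammen (2007) showed that the derivative of a conditional quantile is a conditional average of individual derivatives; see Chernozhukov et al. (2015) for panel data. Applied conditionally on the other measurements of a curve, this identity gives the best predictor of its slope at a measurement time. We prove that no other derivative has an identified best predictor, and we find the minimax regret for the slope.

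Unlike Tweedie's formula, the identity is not local in the response, and this produces a second regime of rates. The closest earlier phenomenon concerns the Wasserstein error of a Gaussian-smoothed empirical distribution (Block et al. 2022). The idea of separated clusters joined by a region of low density comes from that work, and our exponent $\theta_1$ coincides with theirs for the squared distance. To our knowledge, the regret bounds and the exponents for $N\ge2$ are new.

Section 2 describes the model and the estimator. The results are stated in section 3, the processes behind the lower bound are constructed in section 4, and section 5 discusses limitations. All proofs are in the appendix.

## 2. CONDITIONAL DERIVATIVES FOR NON-GAUSSIAN CURVES

### 2.1 Data Model and Regret

Let $X_0,\ldots,X_n$ be independent copies of a continuously differentiable process $X$ on $[0,1]$ with unknown law $P$. For a fixed $N\ge1$ we observe the times $T_{ik}$ and

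$$Y_{ik}=X_i(T_{ik})+\varepsilon_{ik},\qquad k=1,\ldots,N. \tag{1}$$

The times are uniform on $[0,1]$, the errors are standard normal, and all curves, times and errors are independent. Responses are thus measured in units of the error standard deviation.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. For $\mathbf t\in[0,1]^N$ and $\mathbf y\in\mathbb R^N$, put

$$p(\mathbf t,\mathbf y)=E\prod_{k}\varphi(y_k-X(t_k)),\qquad q(\mathbf t,\mathbf y)=E\Big[X'(t_1)\prod_{k}\varphi(y_k-X(t_k))\Big].$$

The best predictor of $X_0'(T_{01})$ is $m(\mathbf T_0,\mathbf Y_0)$, where $m=q/p$. The times are not ordered, so $T_{01}$ represents any one of them. Every predictor based on the data has the form $\hat m(\mathbf T_0,\mathbf Y_0)$, with $\hat m$ built from curves $1,\ldots,n$. Its mean squared error exceeds that of $m$ by the regret

$$\mathrm{Reg}(\hat m,P)=E\iint(\hat m-m)^2\,p\;d\mathbf t\,d\mathbf y .$$

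For a class $\mathcal P$ of laws, let $\mathcal R_n(\mathcal P)=\inf_{\hat m}\sup_{P\in\mathcal P}\mathrm{Reg}(\hat m,P)$.

### 2.2 Slopes as Probability Flux

Let $\mathbf y_{-1}=(y_2,\ldots,y_N)$, and define

$$F_+(\mathbf t,\mathbf y)=\int_{y_1}^\infty p(\mathbf t,u,\mathbf y_{-1})\,du,\qquad F_-(\mathbf t,\mathbf y)=\int_{-\infty}^{y_1}p(\mathbf t,u,\mathbf y_{-1})\,du .$$

Then $F_\pm=E[\Phi(\pm(X(t_1)-y_1))\prod_{k\ge2}\varphi(y_k-X(t_k))]$. If $E\sup|X'|<\infty$, differentiating under the expectation gives

$$q=\partial_{t_1}F_+=-\partial_{t_1}F_- . \tag{2}$$

The flux across level $y_1$ is therefore the rate at which the mass above it grows. Either side of the level can be used, and the side with less mass gives the smaller variance. We write $w=\min(F_+,F_-)$.

### 2.3 Estimating the Flux

Fix a smoothness $s>1$ and let $r=\lceil s\rceil$. At a point $(\mathbf t,\mathbf y)$, set $\rho=2+|\mathbf y|$ and $\delta=\rho^{-4}$. Choose polynomials $K,K^*$ such that $\int_0^1K(u)u^i\,du=1\{i=0\}$ and $\int_0^1K^*(u)u^i\,du=1\{i=1\}$ for $0\le i<r$. Define

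$$S_hg(v)=\int_0^1K(u)g(v+hu)\,du,\qquad S^*_hg(v)=\frac1h\int_0^1K^*(u)g(v+hu)\,du .$$

In each of the $2N$ coordinates we use bandwidths $h_j=2^{-j}\delta$, with the sign reversed for a time coordinate with $t_k>1/2$. Put $\Delta_0=S_{h_0}$ and $\Delta_j=S_{h_j}-S_{h_{j-1}}$, and define $\Delta_j^*$ in the same way from $S^*$.

For $\mathbf j\in\mathbb N_0^{2N}$, write $|\mathbf j|=\sum_l j_l$. Let $\Delta_{\mathbf j}$ apply $\Delta_{j_l}$ in the $l$th coordinate of $(\mathbf t,\mathbf y)$, and let $\Delta^*_{\mathbf j}$ be the same operator with $\Delta^*_{j_1}$ in the coordinate $t_1$. Evaluated at $(\mathbf t,\mathbf y)$, these operators are integrals against product kernels $W_{\mathbf j}$ and $W_{\mathbf j}^*$. With $\mathbb P_n$ denoting the average over the second half of the sample, form the sparse grid sums (Smolyak 1963)

$$
\begin{aligned}
\hat p&=\sum_{|\mathbf j|\le J}\mathbb P_nW_{\mathbf j}(\mathbf T,\mathbf Y),\\
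\hat q_+&=\sum_{|\mathbf j|\le J}\mathbb P_n\int_{-\infty}^{Y_1}W^*_{\mathbf j}(\mathbf T,u,\mathbf Y_{-1})\,du,\\
\hat q_-&=-\sum_{|\mathbf j|\le J}\mathbb P_n\int_{Y_1}^{\infty}W^*_{\mathbf j}(\mathbf T,u,\mathbf Y_{-1})\,du .
\end{aligned}\tag{3}
$$

The first half of the sample selects $J$ and the sign. Let $M_0$ count its curves for which $(\mathbf T_i,\mathbf Y_i)$ lies in the cube with vertex $(\mathbf t,\mathbf y)$ and signed edges $h_0$. Define $M_+$ and $M_-$ by relaxing the condition on $Y_{i1}$ to $Y_{i1}\ge y_1$ and to $Y_{i1}\le y_1+\delta$, respectively. Let $\hat q$ be the version in (3) with the smaller count. Let $J\ge0$ be the least integer with

$$2^{J(2s+1)}\ge M_0^2/\min(M_+,M_-).$$

Finally, $\hat m$ is $\hat q/\hat p$ truncated to $[-D\rho^2,D\rho^2]$, for a constant $D$. A ratio with denominator zero is read as zero.

## 3. IDENTIFICATION AND MINIMAX RATES

Let

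$$\|x\|_s=\max_{0\le i<r}\sup|x^{(i)}|+\sup_{u\ne v}\frac{|x^{(r-1)}(u)-x^{(r-1)}(v)|}{|u-v|^{s-r+1}} .$$

For fixed $L>0$, $B>1$ and $\kappa\ge0$, the class $\mathcal P_\kappa$ consists of all laws that satisfy

(A1) $E\exp(\|X\|_s/L)\le B$.

(A2) $\sup_tE\exp\{\kappa X(t)^2/2\}\le B$.

The parameter $\kappa$ is a noise-to-signal variance ratio, and (A2) is void if $\kappa=0$. By Fernique's theorem, any Gaussian process with $\|X\|_s<\infty$ almost surely and $\kappa\sup_t\operatorname{var}X(t)<1$ belongs to $\mathcal P_\kappa$ for some $B$.

We first describe what can be learned at all. Let $\ell$ be a Schwartz distribution with compact support in $(0,1)$, for example a derivative of any order at a point. Consider the laws in $\mathcal P_\kappa$ with $C^\infty$ paths and $E|\ell(X)|<\infty$. Call $\ell$ *identified at* $\mathbf t$ if, among these laws, the distribution of $(\mathbf T,\mathbf Y)$ determines the conditional expectation

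$$\mathbf y\mapsto E\Big[\ell(X)\prod_k\varphi(y_k-X(t_k))\Big]\Big/p(\mathbf t,\mathbf y).$$

**Theorem 1.** *In model (1), let $t_1,\ldots,t_N\in(0,1)$ be distinct. Then $\ell$ is identified at $\mathbf t$ if and only if $\ell(x)=\sum_k\{a_kx(t_k)+b_kx'(t_k)\}$ for some constants $a_k,b_k$.*

The proof also shows that the minimax regret stays bounded away from zero for $X''(T_1)$, and for $X'(t_0)$ at a prescribed interior time $t_0$. This is why we study $m$.

From now on $D$ is a sufficiently large constant depending on $N,s,L,B$, and

$$\gamma=\frac{2(s-1)}{2s+1}.$$

**Theorem 2.** *Under (1) and (A1), there is a constant $C=C(N,s,L,B,D)$ such that the estimator of section 2.3 satisfies, for all $n\ge2$ and at every $(\mathbf t,\mathbf y)$,*

$$E(\hat m-m)^2\le\rho^C\min\Big\{1,\Big(\frac{w}{np^2}\Big)^{\gamma}\Big\}. \tag{4}$$

Although $m$ has $2N$ arguments, the exponent is that of a univariate derivative. The effective sample size is $np^2/w$, which can be far smaller than the local sample size $np$. The difference is harmless in two familiar cases.

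**Theorem 3.** *In model (1), let $\mathcal P$ be either the Gaussian laws in $\mathcal P_\kappa$, degenerate ones included, or all laws with $\|X\|_s\le L$ almost surely. Then $\mathcal R_n(\mathcal P)\asymp n^{-\gamma}$ for every $s>1$, and the estimator of section 2.3 attains this rate.*

For the full class, define

$$\theta_1=\frac{(1+\kappa)^2}{2(1+\kappa^2)},\qquad\theta_2=\frac{(2+\kappa)^2}{(2+\kappa)^2+4},\qquad\theta_N=\frac{1+\kappa}{2+\kappa}\quad(N\ge3). \tag{5}$$

**Theorem 4.** *In model (1), let $s>1$ and $0\le\kappa\le\max(1,N-2)$. Then*

$$\mathcal R_n(\mathcal P_\kappa)\asymp n^{-\gamma}\quad\text{if }\gamma<\theta_N,\qquad\qquad\mathcal R_n(\mathcal P_\kappa)=n^{-\theta_N+o(1)}\quad\text{if }\gamma\ge\theta_N .$$

*The estimator of section 2.3 attains both rates.*

Since $\theta_N\ge1/2$, the Gaussian assumption does not improve the rate when $s<5/2$. For $N\ge3$, the transition occurs at $s=(5+3\kappa)/2$. Beyond it, further smoothness does not improve the exponent.

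For $0<\kappa\le1$ we have $\theta_1>\theta_2>\theta_3$, and at $\kappa=1$ these exponents are $1$, $9/13$ and $2/3$. More measurements per curve can thus make the best predictor polynomially harder to learn.

## 4. LEAST FAVORABLE PROCESSES

The lower bound uses two rare clusters of curves, joined by a much rarer bridge. If all bridge curves move in the same direction, the density changes appreciably only near the two ends, where the clusters mask the change. The best slope prediction inside the bridge nevertheless depends on that direction. Additional measurements allow this configuration to be placed away from the bulk of the data, which accounts for the dependence on $N$.

Two nearby measurements of one curve could reveal the direction. We prevent this with the classical parity construction. Under $P_\pm$, a vector of signs $(\eta_k)$ is uniform subject to $\prod_k\eta_k=\pm1$. Its density relative to independent fair signs is $1\pm\prod_k\eta_k$, so every proper subset of the signs has the same law under $P_+$ and $P_-$.

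Let $0<\kappa\le\max(1,N-2)$. Choose smooth functions $\chi_1,\ldots,\chi_N$ with values in $[0,1]$ and disjoint supports, such that $\chi_k=1$ on an interval $I_k\subset(0,1)$. Choose smooth $\psi_k\ge0$ supported in $I_k$, with maximum 1. Set

$$a=\tfrac{1+\kappa}2\,1\{N=1\},\qquad b=\tfrac\kappa2\,1\{N=2\},\qquad z=1+\tfrac b2,\qquad\Gamma=\kappa+(1-a)^2+b^2 .$$

For large $A$, the law $P_\pm$ is a mixture of three parts.

1. Each of the two curves $A(\chi_1+\sum_{k\ge2}\chi_k)$ and $A(-\chi_1+\sum_{k\ge2}\chi_k)$ has probability $\pi_1=\exp(-\kappa A^2/2-A)$.
2. With probability $\pi_2=\exp\{-(\Gamma-b^2/4)A^2/2-2\kappa A\}$, the curve is
$$X=U\chi_1+zA\sum_{k\ge2}\chi_k+\sum_{k=1}^N\eta_k\psi_k,$$
where $U$ is uniform on $[-A,A]$ and independent of the signs.
3. Otherwise $X=0$.

For suitable $A\asymp\sqrt{\log n}$, the sample cannot distinguish $P_+$ from $P_-$ reliably, and every predictor has regret at least $n^{-\theta_N-o(1)}$ under one of them.

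## 5. CONCLUSIONS AND DISCUSSION

In model (1), the consistency result of Liu and Müller (2009) extends to the non-Gaussian laws in $\mathcal P_\kappa$ for first derivatives at measurement times, and for no other derivatives. Theorems 3 and 4 give the price of this extension.

We have assumed a common fixed $N$, a uniform design, normal errors and known $s$. The factor $n^{o(1)}$ in Theorem 4 is not determined. For $N\ge2$ and $\kappa>\max(1,N-2)$, the proof still gives the upper bound with $(1+\kappa)/(2+\kappa)$ in place of $\theta_N$, but we do not claim that it is sharp. The estimator is designed to establish rates, and its finite sample performance has not been studied.

## APPENDIX

### A.1 Auxiliary Results

Positive constants $c,C$ may change from line to line. They do not depend on $n,\mathbf t,\mathbf y,A$, or on the law within its class. Since $\rho\ge2$, a factor $\rho^C$ absorbs constants.

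Write $\mathbf Z=(X(t_1),\ldots,X(t_N))$. Under (A1), $\|X\|_s\le L\log(2B)$ with probability at least $1/2$, so

$$p(\mathbf t,\mathbf y)\ge\exp(-|\mathbf y|^2/2-C\rho). \tag{6}$$

Splitting according to whether $|\mathbf Z|\le|\mathbf y|/2$ gives

$$p\le Ce^{-c|\mathbf y|}\ \text{ under (A1)},\qquad p\le Ce^{-c|\mathbf y|^2}\ \text{ under (A2) with }\kappa>0. \tag{7}$$

**Lemma 1.** *Assume (A1). Let $\mathcal N$ be the set of points of $[0,1]^N\times\mathbb R^N$ within $\delta$ of $(\mathbf t,\mathbf y)$ in every coordinate.*

*(i) On $\mathcal N$, each of $p,F_+,F_-$ is within constant factors of its value at $(\mathbf t,\mathbf y)$.*

*(ii) At $(\mathbf t,\mathbf y)$, $\;p\le C\rho^2w$ and $|m|\le C\rho^2$.*

*(iii) At $(\mathbf t,\mathbf y)$, $\;|\Delta_{\mathbf j}p|+|\Delta^*_{\mathbf j}F_\pm|\le\rho^C2^{j_1-s|\mathbf j|}p$.*

*Proof.* As in (6), the three functions are at least $e^{-C\rho^2}$ on $\mathcal N$. Call a curve regular if $\|x\|_s\le R=C_1\rho^2$. For large $C_1$, (A1) gives

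$$E\big[(1+\|X\|_s)^{Nr}1\{\|X\|_s>R\}\big]\le Ce^{-R/(2L)}\le\tfrac12\inf_{\mathcal N}\min(p,F_+,F_-). \tag{8}$$

The integrands defining $p$ and $F_\pm$ are at most 1. Regular curves therefore contribute at least half of each function on $\mathcal N$.

For a regular curve, the arguments $y'_k-x(t'_k)$ are $O(\rho^2)$ and vary by $O(\rho^{-2})$ as $(\mathbf t',\mathbf y')$ ranges over $\mathcal N$. The logarithmic derivatives of $\varphi$ and $\Phi$ at $u$ are at most $1+|u|$ in absolute value. Each factor of each integrand thus varies by a bounded ratio, which proves (i). Part (ii) follows from (8), from $\varphi(u)\le(1+|u|)\Phi(\pm u)$, and from $|x'|\le R$ for regular curves.

For (iii), fix a curve $x$. Each integrand is a product over $k$ of terms $g(y_k-x(t_k))$, with $g\in\{\varphi,\Phi,1-\Phi\}$, so the operators act factor by factor. Applying $\Delta_{j'}$ in $y_k$ replaces $g$ by $\tilde g=\Delta_{j'}g$. By Taylor's theorem,

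$$|\tilde g^{(i)}(u)|\le C2^{-j'r}\sup_{[u,u+\delta]}\big(|g^{(i)}|+|g^{(i+r)}|\big).$$

Next apply the operator in $t_k$ to $\tilde g(y_k-x(\cdot))$. Taylor's theorem and the chain rule bound the result by

$$C2^{-js}(1+\|x\|_s)^r\max_{0\le i\le r}\sup|\tilde g^{(i)}|\quad\text{for }\Delta_j,$$

$$C2^{-j(s-1)}(1+\|x\|_s)^r\max_{1\le i\le r}\sup|\tilde g^{(i)}|\quad\text{for }\Delta^*_j .$$

The suprema are over the arguments that occur. The index $i=0$ is absent from the second bound because $\Delta_j^*$ annihilates constants. Hence only $\varphi$ and its derivatives appear, and never $\Phi$ itself.

For every curve, the product of these bounds is at most $C(1+\|x\|_s)^{Nr}2^{j_1-s|\mathbf j|}$. For a regular curve, the inequality $|\varphi^{(i)}(u)|\le C(1+|u|)^i\varphi(u)$ and the bounded ratios above give the bound $\rho^C2^{j_1-s|\mathbf j|}\prod_k\varphi(y_k-x(t_k))$. Taking expectations and using (8) proves (iii). ∎

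Put $\lambda_N=2-1/\theta_N$, so that

$$\lambda_1=\frac{4\kappa}{(1+\kappa)^2},\qquad\lambda_2=1-\frac4{(2+\kappa)^2},\qquad\lambda_N=\frac\kappa{1+\kappa}\quad(N\ge3).$$

**Lemma 2.** *Let $P\in\mathcal P_\kappa$ with $\kappa>0$. Then $w\le e^{C\rho}p^\lambda$ holds with $\lambda=\kappa/(1+\kappa)$ for every $N$. If $N\le2$ and $\kappa\le1$, it also holds with $\lambda=\lambda_N$.*

*Proof.* Replacing $(X,\mathbf y)$ by $(-X,-\mathbf y)$ if necessary, assume $y_1\ge0$. For $\mathbf x\in\mathbb R^N$ with $x_1>y_1$, put $\Omega=|\mathbf y_{-1}-\mathbf x_{-1}|^2+\kappa|\mathbf x|_\infty^2$. We claim that at least one of the following holds:

$$\text{(I)}\quad\Omega\ge\lambda|\mathbf y|^2,\qquad\qquad\text{(II)}\quad(1-\lambda)\Omega\ge\lambda(x_1-y_1)^2 .$$

By homogeneity, take $|\mathbf x|_\infty=1$. Then $0<x_1-y_1\le1-y_1\le1$ and $\Omega\ge\kappa$.

If $\lambda=\kappa/(1+\kappa)$, then $(1-\lambda)\Omega\ge\lambda$, and (II) holds.

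If $N=1$ and $\lambda=\lambda_1$, then $\Omega=\kappa$. Inequality (I) holds when $y_1\le(1+\kappa)/2$. Otherwise $\lambda(x_1-y_1)^2\le\lambda(1-\kappa)^2/4=(1-\lambda)\kappa$, which is (II).

If $N=2$ and $\lambda=\lambda_2$, put $v=|y_2-x_2|$, $\omega=\lambda/(1-\lambda)=\kappa+\kappa^2/4$ and $\xi=1-\Omega/\omega$. Suppose that (II) fails. Then $\kappa+v^2=\Omega<\omega(1-y_1)$, so $y_1<\xi$ and $v<\kappa/2$. It follows that $\xi=(\kappa^2/4-v^2)/\omega\le\kappa/2-v$. Hence

$$|\mathbf y|^2\le\xi+(1+v)^2\le\Omega+1-\xi=\Omega/\lambda,$$

which is (I). This proves the claim.

The two alternatives together imply

$$e^{-|\mathbf y_{-1}-\mathbf x_{-1}|^2/2}\le e^{-\lambda|\mathbf y|^2/2}e^{\kappa|\mathbf x|_\infty^2/2}+\big(e^{-|\mathbf y-\mathbf x|^2/2}\big)^\lambda\big(e^{\kappa|\mathbf x|_\infty^2/2}\big)^{1-\lambda}.$$

By (A2), $Ee^{\kappa|\mathbf Z|_\infty^2/2}\le NB$. Thus, by (6) and Hölder's inequality, the event $Z_1>y_1$ contributes at most $e^{C\rho}p^\lambda$ to $F_+$. Its complement contributes at most $Cp\le Cp^\lambda$, because $\Phi(-u)\le C\varphi(u)$ for $u\ge0$. ∎

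**Lemma 3.** *Suppose two laws have data densities $p_\pm$ and best predictors $m_\pm$ of some target. If $\iint(p_+-p_-)^2/p_-\le1/n$, then every predictor has regret at least $(8e)^{-1}\iint(m_+-m_-)^2\min(p_+,p_-)$ under one of them.*

*Proof.* Let $Q_\pm$ be the laws of the data from curves $1,\ldots,n$. Their Kullback–Leibler divergence is at most 1, so $\int\min(dQ_+,dQ_-)\ge1/(2e)$ (Tsybakov 2009, Lemmas 2.6 and 2.7). Integrate the inequality

$$(\hat m-m_+)^2+(\hat m-m_-)^2\ge(m_+-m_-)^2/2$$

against $\min(dQ_+,dQ_-)\min(p_+,p_-)$. ∎

### A.2 Proofs

We write $d(u,v)=\{\varphi(u-v)-\varphi(u+v)\}/2=\varphi(u)e^{-v^2/2}\sinh(uv)$.

**Proof of Theorem 1.** The distribution of the data determines the continuous function $p$. Tweedie's formula gives the conditional mean of $X(t_k)$ as $y_k+\partial_{y_k}\log p$. Equation (2), applied in coordinate $k$, gives that of $X'(t_k)$. This proves sufficiency.

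For necessity we use parity signs as in section 4. In this proof the $\psi_k$ are smooth, have disjoint supports, and satisfy $\psi_k(t_k)>0$ for $k\ge1$. We take them small enough that the resulting laws lie in $\mathcal P_\kappa$.

Suppose first that $\ell$ is not supported in $\{t_1,\ldots,t_N\}$. Choose $\psi_0$ supported away from these points, with $\ell(\psi_0)\ne0$. Let $X=\sum_{k=0}^N\eta_k\psi_k$, with $\prod_{k=0}^N\eta_k=\pm1$. Any $N$ values of $X$ involve at most $N$ signs, so $p_+=p_-$. The numerators of the two conditional expectations at $\mathbf t$ differ by

$$2\ell(\psi_0)\prod_{k=1}^Nd(y_k,\psi_k(t_k)),$$

which is nonzero when all $y_k>0$.

Otherwise $\ell(x)$ is a finite sum $\sum_{k,\nu}c_{k\nu}x^{(\nu)}(t_k)$. If it is not of the stated form, relabel so that $H(\zeta)=\sum_\nu c_{1\nu}\zeta^\nu$ has degree at least 2. Choose a real $\alpha$ with $H''(\alpha)\ne0$. Then $\operatorname{Re}H(\alpha+i\omega)\ne H(\alpha)$ for small $\omega>0$. Take $\psi_1(t)=ce^{\alpha(t-t_1)}$ near $t_1$. Let $\Theta$ be an independent uniform angle, and put

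$$X(t)=\psi_1(t)\cos\Big\{\Theta+\frac{1+\eta_1}2\,\omega(t-t_1)\Big\}+\sum_{k\ge2}\eta_k\psi_k(t),\qquad\prod_{k=1}^N\eta_k=\pm1 .$$

If a set of $N$ times misses one of the supports, at most $N-1$ signs are involved. Otherwise exactly one time lies in the support of $\psi_1$, and the value there is independent of all the signs. Hence $p_+=p_-$ again.

At $\mathbf t$, the likelihood depends on $\Theta$ only through $\cos\Theta$, so terms containing $\sin\Theta$ integrate to zero. The numerators therefore differ by

$$c\,\{\operatorname{Re}H(\alpha+i\omega)-H(\alpha)\}\;E[\cos\Theta\;d(y_1,c\cos\Theta)]\prod_{k\ge2}d(y_k,\psi_k(t_k)),$$

which is nonzero when all $y_k>0$. This proves necessity.

For the targets $X'(t_0)$ and $X''(T_1)$, the conditional expectations in these examples are continuous in $(\mathbf t,\mathbf y)$. They thus differ on an open set, and Lemma 3 gives a positive lower bound that does not depend on $n$. ∎

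**Proof of Theorem 2.** Choose $D$ so that $|m|\le D\rho^2$, using Lemma 1(ii). Put $n_*=np^2/w$. If $n_*<1$, truncation gives (4), so assume $n_*\ge1$.

First fix $J$ and the sign. The averages in (3) are unbiased for $\Delta_{\mathbf j}p$ and $\Delta^*_{\mathbf j}F_\pm$. The series of these quantities over all $\mathbf j$ converge absolutely, by Lemma 1(iii). Their partial sums over cubes telescope. By continuity of $p$ and $q$ and by (2), the two series therefore sum to $p$ and $\pm q$. Since

$$\sum_{|\mathbf j|=l}2^{j_1}\le2^l\sum_{j_2,\ldots,j_{2N}}2^{-j_2-\cdots-j_{2N}}\le C2^l, \tag{9}$$

both biases are at most $\rho^Cp\,2^{-J(s-1)}$.

For the variances, the kernels of $\Delta_j$ and $\Delta_j^*$ have squared $L^2$ norms at most $C2^j/\delta$ and $C2^{3j}/\delta^3$. The integrated factor in $Y_1$ is bounded by $C1\{Y_1\ge y_1\}$ for $\hat q_+$, and by $C1\{Y_1\le y_1+\delta\}$ for $\hat q_-$. By Lemma 1(i) and (ii), the $\mathbf j$th terms of $\hat p$ and $\hat q_\pm$ thus have standard deviation at most $\rho^C2^{j_1+|\mathbf j|/2}(F_\pm/n)^{1/2}$. Summing with (9) gives

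$$E(\hat p-p)^2+E(\hat q_\pm-q)^2\le\rho^C\big\{p^22^{-2J(s-1)}+2^{3J}F_\pm/n\big\}. \tag{10}$$

The truncated ratio minimizes $|\hat q-v\hat p|$ over $|v|\le D\rho^2$. Comparing it with $v=m$ yields

$$p\,|\hat m-m|\le2|\hat q-q|+2D\rho^2|\hat p-p|. \tag{11}$$

It remains to account for the counts. By Lemma 1(i),

$$EM_0\asymp n\delta^{2N}p,\qquad EM_\pm\asymp n\delta^{2N-1}F_\pm .$$

Also $M_\pm\ge M_0$. By Chebyshev's inequality and Lemma 1(ii), all three counts are within a factor 2 of their means, except with probability at most $12/EM_0\le\rho^C/n_*$. Because of the truncation, the exceptional event contributes at most $\rho^C/n_*$ to the risk.

Outside that event, the selected side satisfies $F_\pm\le Cw$, and $\rho^{-C}n_*\le2^{J(2s+1)}\le Cn_*$. The two halves of the sample are independent. Hence (10) and (11) bound the conditional risk by

$$\rho^C\{2^{-2J(s-1)}+2^{3J}/n_*\}\le\rho^Cn_*^{-\gamma}.\qquad∎$$

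Integrating (4) shows that, for every $0<\beta\le\gamma$,

$$\mathrm{Reg}(\hat m,P)\le n^{-\beta}\iint\rho^Cw^\beta p^{1-2\beta}\,d\mathbf t\,d\mathbf y . \tag{12}$$

**Proof of Theorem 3.** For Gaussian $X$, the conditional law of $Y_1$ given $\mathbf T$ and $\mathbf Y_{-1}$ is normal, with variance bounded by (A1). Hence $w\le Cp$. By (7), the integral in (12) is bounded for $\beta=\gamma$.

The laws with $\|X\|_s\le L$ satisfy (A1) and (A2) for every $\kappa$, with a suitable $B$. Choose $\kappa$ so large that $\lambda=\kappa/(1+\kappa)$ satisfies $\gamma(2-\lambda)<1$. Lemma 2 and (7) again bound the integral for $\beta=\gamma$.

For the lower bound, both classes contain the deterministic curves $X=\mu$ with $\|\mu\|_s\le c_0$, for small $c_0$. For these, $m=\mu'(t_1)$ and $p\ge c$ on $[0,1]^{2N}$. Given any predictor, let $\bar m(t_1)$ be its average over the other coordinates of this cube. By Jensen's inequality, its regret is at least $cE\int(\bar m-\mu')^2$.

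Now $\bar m$ estimates $\mu'$ from $nN$ independent regression observations with uniform design and normal errors. In that problem every estimator has maximal integrated squared risk at least $c(nN)^{-\gamma}$ over a Hölder ball of order $s$ (Stone 1982). ∎

**Proof of Theorem 4.** *Upper bounds.* Take $\beta\le\gamma$ with $0<\beta<\theta_N$. If $\kappa>0$, Lemma 2 bounds the integrand in (12) by $e^{C\rho}p^{1-\beta/\theta_N}$. If $\kappa=0$, then $\theta_N=1/2$ and $w\le1$, so the integrand is at most $\rho^Cp^{1-2\beta}$. In both cases (7) bounds the integral. Choose $\beta=\gamma$ if $\gamma<\theta_N$, and otherwise let $\beta$ approach $\theta_N$.

*Lower bounds.* Theorem 3 gives $\mathcal R_n(\mathcal P_\kappa)\ge cn^{-\gamma}$. We show that, for $\kappa>0$ and every $s>1$,

$$\mathcal R_n(\mathcal P_\kappa)\ge n^{-\theta_N}e^{-C\sqrt{\log n}} \tag{13}$$

for large $n$. The case $\kappa=0$ then follows, since $\mathcal P_0\supset\mathcal P_\kappa$ and $\theta_N\to1/2$ as $\kappa\to0$.

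Take the laws of section 4, and put $\mathbf y^*=(a,1+b,\ldots,1+b)$. In the cases $N=1$, $N=2$ and $N\ge3$, the constant $\Gamma$ equals $(1+\kappa)^2/4$, $(1+\kappa/2)^2$ and $1+\kappa$, respectively. Substitution shows that $(N-1)b^2=b^2$ and

$$|\mathbf y^*|^2\ge\Gamma,\qquad\Gamma-b^2/4\ge\kappa z^2,\qquad\kappa+b^2=\lambda_N\Gamma . \tag{14}$$

The restriction on $\kappa$ is used in the first relation when $N\ge3$ and in the second when $N=2$.

*Step 1: both laws belong to $\mathcal P_\kappa$.* The nonzero curves have Hölder norm $O(A)$ and total probability at most $Ce^{-cA^2}$. So (A1) holds for large $A$. Since $z\le5/4$, (14) gives

$$Ee^{\kappa X(t)^2/2}\le1+2\pi_1e^{\kappa A^2/2}+\pi_2e^{\kappa(zA+1)^2/2}\longrightarrow1 .$$

So (A2) also holds for large $A$.

*Step 2: the data distributions are close.* If some $I_k$ contains no measurement time, then $p_+=p_-$. Otherwise, after permuting coordinates, $t_k\in I_k$ for all $k$. Let $g(u)=\{\Phi(u+A)-\Phi(u-A)\}/(2A)$ be the density of $U+\varepsilon$, and set

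$$g_1=g(y_1-\psi_1(t_1)),\qquad g_2=g(y_1+\psi_1(t_1)),\qquad\Psi=\prod_{k\ge2}d(y_k-zA,\psi_k(t_k)).$$

The slope at $t_1$ is $\eta_1\psi_1'(t_1)$ on the bridge and zero for the other curves. Averaging over the signs gives

$$p_+-p_-=\pi_2(g_1-g_2)\Psi,\qquad q_+-q_-=\pi_2\psi_1'(t_1)(g_1+g_2)\Psi . \tag{15}$$

Moreover,

$$g_1-g_2=\frac1{2A}\int_{-\psi_1(t_1)}^{\psi_1(t_1)}\{\varphi(y_1+v-A)-\varphi(y_1+v+A)\}\,dv .$$

Let $\varphi_N$ be the standard normal density on $\mathbb R^N$. Then $(g_1-g_2)\Psi$ is a signed mixture of translates of $\varphi_N$, with total variation at most $2/A$. Each center lies within distance $bA/2+\sqrt N$ of one of the points $\mathbf x'=A(\pm1,1,\ldots,1)$. For both of these points, $p_-\ge\pi_1\varphi_N(\mathbf y-\mathbf x')$.

Use the identity $\int\varphi_N(\mathbf y-\mathbf x)^2/\varphi_N(\mathbf y-\mathbf x')\,d\mathbf y=e^{|\mathbf x-\mathbf x'|^2}$, Minkowski's inequality and (14). We obtain

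$$\iint\frac{(p_+-p_-)^2}{p_-}\le\frac{\pi_2^2}{\pi_1}\,e^{b^2A^2/4+CA}\le\exp\Big(-\frac{\Gamma A^2}{2\theta_N}+CA\Big). \tag{16}$$

*Step 3: the best predictors are separated.* Restrict to times with $|\psi_1'(t_1)|\ge c$ and $\psi_k(t_k)\ge1/2$ for $k\ge2$, and to responses $\mathbf y\in A\mathbf y^*+[1,2]^N$. For small $c$, this set has positive measure that does not depend on $A$. On it,

$$c/A\le g_1,g_2\le1,\qquad\Psi=\exp\{-b^2A^2/8+O(A)\}.$$

The bridge contributes $\exp\{-\Gamma A^2/2+O(A)\}$ to each of $p_\pm$. The two clusters contribute at most this order, by the definition of $\Gamma$. So does the zero curve, by (14). Hence $p_\pm=\exp\{-\Gamma A^2/2+O(A)\}$ on this set.

Since $|m_-|\le|\psi_1'(t_1)|$, equation (15) yields

$$p_+|m_+-m_-|=|q_+-q_--m_-(p_+-p_-)|\ge2\pi_2|\psi_1'(t_1)|\min(g_1,g_2)\Psi .$$

The right side is at least $\exp(-\Gamma A^2/2-CA)$. Consequently,

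$$\iint(m_+-m_-)^2\min(p_+,p_-)\ge\exp(-\Gamma A^2/2-CA). \tag{17}$$

Choose $A$ so that $\Gamma A^2/(2\theta_N)=\log n+C_2\sqrt{\log n}$. For large $C_2$ and $n$, the bound (16) is at most $1/n$. Lemma 3 and (17) now give (13). ∎
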